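\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcB}{\mathcal{B}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcV}{\mathcal{V}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{A Short Convergence Proof for Heterogeneous Bounded Confidence
Dynamics with Random Directed Interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of
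Cheng, Chen, Mei and Bullo for multidimensional bounded confidence dynamics.
In their model the opinions start in the unit ball, the confidence bounds are
positive and may differ, and the interaction graphs are drawn independently
over time, each directed graph having probability at least some $\delta>0$.
The theorem says that an equilibrium is reached in finite time almost surely,
with an explicit exponential rate in mean square. We use one-way interactions
to merge two clusters in a number of steps bounded independently of their
sizes. Clusters can then be merged one pair at a time, and the scheduling
algorithm of the original proof and its analysis are no longer needed. The
resulting rate bound is at least as strong as the original one.
\end{abstract}

\section{Introduction}

In a bounded confidence (BC) model, an agent is influenced only by opinions
close enough to its own; see \citet{survey} for a survey. The two standard
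examples are the Hegselmann--Krause (HK) model \citep{HK}, where all agents
average simultaneously, and the Deffuant--Weisbuch (DW) model \citep{DW},
where a random pair meets at each step.

Both models converge if the agents share one confidence bound
\citep{Lorenz}. With unequal bounds, trust need not be mutual, and the two
models behave differently. The heterogeneous DW model still converges almost
surely \citep{Chen20,Chen24}. Convergence of the heterogeneous HK model was
conjectured by \citet{MB}, but \citet{ET} have recently found a periodic orbit
with six agents.

Random interactions can restore convergence. \citet{Cheng} let the
heterogeneous HK agents communicate over independent random directed graphs,
every graph having probability at least $\delta>0$ at each step. They proved
almost sure convergence in finite time, with an explicit exponential rate in
mean square. Their proof, the only one we know, treats the graph as a control
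input and merges clusters of equal opinions. Its bound on the duration of a
merger grows with the sizes of the two clusters. To get a total time linear in
the number of agents, it runs mergers in parallel by a scheduling algorithm,
shows that the schedule is consistent under restriction to a subpopulation,
and applies an induction on the number of agents (Lemmas 6--8 and Algorithm 1
in the arXiv version, whose numbering we use).

This paper proves the same theorem, including the rate, by removing the
dependence on cluster sizes. The opinions of two merging clusters lie on a
segment. One agent walks toward the far end of this segment, and the agents
between it and that end then listen to it \emph{while it listens to nobody}.
Each of them moves halfway to it, however many they are. So the segment
shrinks by at least a quarter of the smallest confidence bound, and it is
enough to perform the mergers one after another, in any order.

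The framework is not ours. The reduction to a control problem is due to
\citet{Chen17}, and we use it in the form of \citet[Lemma 5]{Chen20}. Letting
one agent travel back and forth to draw two clusters together, and then
repeating such mergers, appears in \citet[Lemma 4]{Chen24} and
\citet[Lemma 6]{Cheng}. From the latter we also take the repeated halving of
a distance and the final joint averaging. Shrinking a diameter by a fixed
multiple of the smallest bound occurs in \citet[Lemma 8]{Chen20}. Our
contribution is the one-way step above and the shorter argument that it
allows. No result of these papers is assumed.

Section~\ref{sec:model} recalls the model and states the theorem,
Section~\ref{sec:proof} proves it, and Section~\ref{sec:concl} concludes.

\section{The model and main results}\label{sec:model}

The model and all assumptions in this section are those of \citet{Cheng}.

\subsection{Preliminaries and assumptions}

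Let $\mcV=\{1,\dots,n\}$ with $n\ge3$, and let $\mcB$ be the closed unit ball
of $\mathbb{R}^d$, $d\ge1$, in the Euclidean norm $\|\cdot\|$. Agent $i$ holds
the opinion $\x_i(t)$ at time $t=0,1,\dots$, and the state is
$\x(t)=(\x_1(t),\dots,\x_n(t))$, with $\x(0)\in\mcB^n$. The confidence bounds
are $r_1\ge\dots\ge r_n>0$, with $r_n<2$. We abbreviate $r:=r_n$.

The interactions at time $t$ form a random subset $\mcE_t$ of
$\mcA:=\{(i,j)\in\mcV^2 : i\ne j\}$, where $(i,j)\in\mcE_t$ means that $i$
listens to $j$. The sets $\mcE_0,\mcE_1,\dots$ are independent, and for some
$\delta\in(0,1)$,
\begin{equation}\label{eq:delta}
  \Prob(\mcE_t=\mcE)\ge\delta
  \qquad\text{for all }\mcE\subseteq\mcA\text{ and }t\ge0.
\end{equation}
For instance, independent directed Erd\H{o}s--R\'enyi graphs with edge
probability $p\in(0,1)$ satisfy \eqref{eq:delta} with
$\delta=\min\{p,1-p\}^{n(n-1)}$.

\subsection{The BC model with random interactions and main results}

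The \emph{random interaction bounded confidence} (RIBC) system is
\begin{equation}\label{eq:update}
\begin{aligned}
  \mcN_i(t)&=\{j : (i,j)\in\mcE_t,\ \|\x_i(t)-\x_j(t)\|\le r_i\},\\
  \x_i(t+1)&=\frac{1}{1+|\mcN_i(t)|}
     \Big(\x_i(t)+\sum_{j\in\mcN_i(t)}\x_j(t)\Big).
\end{aligned}
\end{equation}
By convexity, the state stays in $\mcB^n$. Define
\[
  \mcS:=\big\{\x\in\mcB^n : \x_i=\x_j\text{ or }
  \|\x_i-\x_j\|>\max\{r_i,r_j\}\text{ for all }i\ne j\big\}.
\]
At a state in $\mcS$, every neighbor of an agent shares its opinion, so no
edge set changes the state. We use the integers
\[
  L:=\Big\lceil\log_2\frac2r\Big\rceil+1,\qquad
  M:=\Big\lceil4\Big(\frac2r-1\Big)\Big\rceil,\qquad
  N:=(n-1)(ML+1).
\]
The constant of \citet{Cheng}, with $\log$ the natural logarithm, is
\[
  T_n:=\Big[3n-2+8\Big(\frac2r-1\Big)
  \Big(n+\frac53-2\log(n+2)\Big)\Big]L+n-2.
\]

\begin{thm}[Convergence and its rate]\label{thm:main}
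Under the assumptions above, the RIBC system has the following properties for
every initial state $\x(0)\in\mcB^n$.
\begin{enumerate}
\item There is a random $\x^*\in\mcS$ such that, almost surely,
$\x(t)=\x^*$ for all sufficiently large $t$.
\item For every $t\ge0$,
\[
  \sum_{i=1}^n\E\|\x_i(t)-\x_i^*\|^2
  \le4n\big(1-\delta^{N}\big)^{\lfloor t/N\rfloor}
  \le4n\big(1-\delta^{\lfloor T_n\rfloor}\big)
     ^{\lfloor t/(\lfloor T_n\rfloor+1)\rfloor}.
\]
\end{enumerate}
\end{thm}

Part (i) and the outer inequality in (ii) are Theorem~2 of \citet{Cheng}.
Their Corollary~3 follows as before.

\begin{cor}[Consensus]\label{cor:consensus}
If moreover $r_1\ge2$, then almost surely all opinions coincide after
finitely many steps.
\end{cor}

\section{Proof of main results}\label{sec:proof}

As in \citet{Cheng}, the \emph{controllable interaction bounded confidence}
(CIBC) system is the rule \eqref{eq:update} with each $\mcE_t\subseteq\mcA$
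chosen by us. The proof has three parts.
\begin{itemize}
\item Lemma~\ref{lem:prob} turns a bound on the control time into a tail
bound for the RIBC system.
\item Lemma~\ref{lem:segment} merges opinions on a segment in at most $ML+1$
steps.
\item Lemma~\ref{lem:reach} reaches $\mcS$ by at most $n-1$ such mergers.
\end{itemize}

\subsection{Connection between the RIBC and CIBC systems}

For the RIBC system, let $\tau:=\inf\{t\ge0:\x(t)\in\mcS\}$.

\begin{lem}\label{lem:prob}
Let $t^*\ge1$ be an integer. If the CIBC system can be steered from every
state in $\mcB^n$ into $\mcS$ in at most $t^*$ steps, then
$\Prob(\tau>t)\le(1-\delta^{t^*})^{\lfloor t/t^*\rfloor}$ for all $t\ge0$.
\end{lem}

\begin{proof}
Fix $k\ge0$ and condition on one of the finitely many values of
$(\mcE_0,\dots,\mcE_{kt^*-1})$ for which $\tau>kt^*$. It determines
$\x(kt^*)$, and some list of at most $t^*$ edge sets leads from this state
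into $\mcS$. By independence and \eqref{eq:delta}, the next edge sets follow
that list with probability at least $\delta^{t^*}$. Hence
$\Prob(\tau>(k+1)t^*)\le(1-\delta^{t^*})\,\Prob(\tau>kt^*)$, and the claim
follows by iteration.
\end{proof}

\subsection{Design of the control}

\begin{lem}\label{lem:segment}
Let $\x\in\mcB^n$ and $a\in\mcC\subseteq\mcV$. Suppose that the opinions of
the agents in $\mcC$ lie on a line segment of length at most $r_a$. Then the
CIBC system can make these opinions equal in at most $ML+1$ steps, leaving all
other opinions unchanged.
\end{lem}

\begin{proof}
We use only edges inside $\mcC$. Thus no other agent moves, and the convex
hull of the opinions in $\mcC$ can only shrink. This hull is always a segment
of some length $D\le\min\{r_a,2\}$, so every agent of $\mcC$ stays within the
confidence bound of $a$.

Suppose that $D>r$. Identify the hull isometrically with $[0,D]$, taking $0$
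to be an endpoint farthest from $a$, and write $y_i$ for the current position
of $i\in\mcC$. Then $y_a\ge D/2>r/2$, and $y_b=0$ for some
$b\in\mcC\setminus\{a\}$. Perform the following round.

\smallskip
\emph{Approach.} While $y_a>r$, apply the edge set $\{(a,b)\}$. Each step
halves $y_a$ and moves nobody else. Since $r/2<y_a\le2$ at the start, after at
most $L-1$ steps (possibly none) we have
\[
  r/2<y_a\le r.
\]

\emph{Pull.} Apply the edge set $\{(i,a): i\in\mcC,\ y_i<y_a\}$ once. Each
such $i$ is within $r\le r_i$ of $a$, so it moves to $(y_i+y_a)/2>r/4$. Every
other $i\in\mcC$ stays at $y_i\ge y_a>r/2$.

\smallskip
The round takes at most $L$ steps and leaves all of $\mcC$ in $(r/4,D]$, so it
shortens the hull by more than $r/4$. Since $2-Mr/4\le r$, at most $M$ rounds
bring its length down to $r$ or less. Now apply all edges inside $\mcC$. Any
two agents of $\mcC$ are neighbors of each other, so all of them move to their
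common mean.
\end{proof}

\begin{lem}\label{lem:reach}
The CIBC system can be steered from every state in $\mcB^n$ into $\mcS$ in at
most $N$ steps.
\end{lem}

\begin{proof}
If $\x\notin\mcS$, there are agents $a$ and $j$ with
$0<\|\x_a-\x_j\|\le r_a$. Apply Lemma~\ref{lem:segment} to
$\mcC=\{i:\x_i=\x_a\text{ or }\x_i=\x_j\}$. This replaces two opinion values
by one and keeps the rest, so the number of distinct opinions decreases. That
can happen at most $n-1$ times, so $\mcS$ is reached within
$(n-1)(ML+1)=N$ steps.
\end{proof}

\subsection{Final proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:prob} and~\ref{lem:reach} give
$\Prob(\tau>t)\le(1-\delta^N)^{\lfloor t/N\rfloor}$, so $\tau<\infty$ almost
surely. States in $\mcS$ never change, so (i) holds with $\x^*:=\x(\tau)$. The
distance $\|\x_i(t)-\x_i^*\|$ is zero if $\tau\le t$ and at most $2$
otherwise. Hence
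\[
  \sum_{i=1}^n\E\|\x_i(t)-\x_i^*\|^2\le4n\,\Prob(\tau>t),
\]
which gives the first inequality in (ii).

For the second it suffices to check that $N\le T_n$, since $N$ is an integer.
Put $\rho:=2/r-1>0$. The tangent bound $\log(n+2)\le\log4+(n-2)/4$ gives
\[
  n+\frac53-2\log(n+2)\ge\frac n2+\frac83-2\log4>\frac{n-1}{2}.
\]
As $M\le4\rho+1$ and $L\ge1$, we conclude that
\[
  N\le(n-1)(4\rho+2)L\le\big[3n-2+4\rho(n-1)\big]L\le T_n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:consensus}]
For every $i$ we have $\|\x_1^*-\x_i^*\|\le2\le r_1$, so $\x^*\in\mcS$ forces
$\x_i^*=\x_1^*$.
\end{proof}

\begin{rem}
For fixed $d$ and $r$, the control time is even bounded independently of $n$.
Choose a maximal set of initial opinions with pairwise distances greater than
$r/2$. The balls of radius $r/4$ about them are disjoint and lie in a ball of
radius $1+r/4$, so there are at most $Q:=\lfloor(1+4/r)^d\rfloor$ of them.
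Assign each agent to a chosen opinion within distance $r/2$ of its own. The
resulting groups have diameter at most $r$, so one step with all edges inside
the groups leaves at most $Q$ distinct opinions. The proof of
Lemma~\ref{lem:reach} then reaches $\mcS$ in a total of at most
$1+(Q-1)(ML+1)$ steps. This number may replace $N$ in the first inequality of
Theorem~\ref{thm:main}(ii). The random rate still depends on $n$, because
\eqref{eq:delta} forces $\delta\le2^{-n(n-1)}$.
\end{rem}

\section{Conclusions}\label{sec:concl}

When the interaction graphs are independent and every directed graph has
probability at least $\delta$, the convergence theorem of \citet{Cheng} and
its rate follow from one observation on a line segment and a count of distinct
opinions.

Our control relies on one-way edges, which condition \eqref{eq:delta}
provides. As written, it does not cover variants in which only undirected
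graphs occur. We also make no claim that the rate is sharp. For
Erd\H{o}s--R\'enyi interactions, it would be interesting to determine how the
expected convergence time actually grows with $n$.

\end{document}
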